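# The Limits of Inverse Policy Evaluation for Action-value Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse policy evaluation (IPE) turns an action-value estimate into a policy by minimizing Bellman error over policies. Its guarantee multiplies the estimation error by a factor of order $1/(1-\gamma)$, although the best-fitting policy loses a factor of at most $2$. We determine how much of this gap can be closed, for finite MDPs, stationary policies and the maximum norm. With at most $A\ge2$ actions per state, the infimum of the factors achievable in polynomial time is, unless P = NP,
$$\kappa_A=\frac{2(1-\gamma/A)}{1-\gamma}.$$
The same number is the exact threshold for rules whose resulting values depend continuously on the estimate, with no restriction on computation. The factor of IPE is exactly $2/(1-\gamma)$. It can therefore be nearly halved for two actions and long horizons, and it is optimal when the number of actions is unbounded. We also show that, for fixed $\gamma$, rules that invert exact values correctly have optimal worst-case Lipschitz constant $\Theta(\sqrt N)$ on MDPs with $N$ state-action pairs.

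## 1 Policies from Action-values

A learned action-value function usually belongs to no policy. Chan, De Asis and Sutton (2020) proposed acting with the policy under which the estimate comes closest to satisfying the Bellman equation. They support this proposal with two guarantees. Their Proposition 1 concerns accuracy: if the estimate is near the values of some policy, then so are the values of the derived policy. Their Proposition 2 concerns smoothness: nearby estimates yield policies with nearby values, up to two Bellman error terms.

Both bounds contain the horizon $1/(1-\gamma)$. In the accuracy bound, this does not reflect missing information, since the policy whose values are nearest to the estimate at most doubles the error. One might therefore expect a better objective to remove the horizon. Chan et al. list several candidate objectives, including multi-step ones.

We show that no efficient rule can do so unless P = NP, and that no continuous rule can do so at all. For finite MDPs and the maximum norm, our contributions are: 1) the exact worst-case constant of IPE, 2) a linear programming rule that improves it to $\kappa_A$, up to any tolerance, 3) a proof that every constant below $\kappa_A$ is NP-hard to attain, 4) a proof that $\kappa_A$ is also the threshold for continuous rules, and 5) for fixed $\gamma$, the optimal order of a smoothness bound without Bellman error terms.

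## 2 Reinforcement Learning

We consider a finite Markov decision process (MDP) with expected rewards $r$, transition probabilities $p$ and discount $\gamma\in(0,1)$. It has $N$ state-action pairs and at most $A$ actions in each state. Let $\Pi$ be the set of stationary stochastic policies, and let $\|\cdot\|$ be the maximum norm. Write
$$(PV)(s,a)=\sum_{s'}p(s'|s,a)V(s'),\qquad(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).$$
The Bellman operator $\mathcal T^\pi Q=r+\gamma P\pi Q$ is a $\gamma$-contraction with fixed point $Q^\pi$, and $V^\pi=\pi Q^\pi$. Contraction gives the standard inequalities
$$(1-\gamma)\|Q^\pi-Q\|\le\|\mathcal T^\pi Q-Q\|\le(1+\gamma)\|Q^\pi-Q\|.\tag{1}$$

A *rule* is a map $\Phi:\mathbb R^N\to\Pi$ from estimates to policies. It may use full knowledge of the MDP. A rule has *amplification at most $C$* if
$$\|Q^{\Phi(Q)}-Q^\sigma\|\le C\,\|Q-Q^\sigma\|\qquad\text{for all }Q\in\mathbb R^N,\ \sigma\in\Pi.\tag{2}$$
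It is *value-continuous* if $Q\mapsto Q^{\Phi(Q)}$ is continuous. This holds in particular when the action probabilities are continuous in $Q$.

Let $D(Q)=\min_\pi\|Q^\pi-Q\|$, a $1$-Lipschitz function of $Q$. By the triangle inequality,
$$\|Q^{\Phi(Q)}-Q\|\le c\,D(Q)\ \text{ for all }Q\quad\Longrightarrow\quad\text{amplification at most }1+c.\tag{3}$$
Thus choosing a nearest policy has amplification at most $2$. We set
$$\rho_A=\kappa_A-1=1+\frac{2\gamma(1-1/A)}{1-\gamma}.$$

## 3 Bellman Error and the Value Polytope

The closest earlier result is Proposition 1 of Chan et al. (2020). Combined with (1), it gives IPE amplification at most $2(1+\gamma)/(1-\gamma)$. Classical bounds for greedy policies also contain the horizon (Williams and Baird, 1993; Singh and Yee, 1994). They analyze one particular rule, and compare only with the optimal policy.

Dadashi et al. (2019) showed that the state-value functions of an MDP form a possibly nonconvex polytope, which Wang et al. (2022) and Wu and De Loera (2022) describe further. Several related problems are NP-hard: maximizing a signed linear function over this polytope (Bellemare et al., 2019), minimizing Bellman error over a linear class of value functions (Petrik and Zilberstein, 2010), and optimizing over mixtures of given policies (Banijamali et al., 2018). Letcher et al. (2026) invert the Bellman equation for the transition model. We know of no earlier lower bound on (2) that covers all efficient rules or all continuous rules.

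Our tools have several sources. The linear program uses the relaxation of McCormick (1976). Encoding Label Cover by linear equations follows Arora et al. (1997). Topological obstructions to continuous near-best approximation are studied by Kainen et al. (2000) and Tsar'kov (2016). Averaging at a scale proportional to the distance from a set is a method of Lipschitz extension (Johnson et al., 1986; Lee and Naor, 2005), where the order $\sqrt N$ for the maximum norm also appears (Naor, 2021). Our Lipschitz lower bound adapts the linearization argument of Lindenstrauss (1964) and the use of Hadamard matrices by Sobczyk (1941).

## 4 Inverse Policy Evaluation

Proofs are collected after the references. IPE returns an *evaluation policy* of $Q$, meaning a minimizer of $\|\mathcal T^\pi Q-Q\|$ over $\Pi$. Since $\mathcal T^\pi Q$ is affine in $\pi$, this is a linear program.

### 4.1 How much does IPE amplify estimation error?

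**Proposition 1.** *IPE has amplification at most $2/(1-\gamma)$. For every $C<2/(1-\gamma)$, there are a five-state MDP with at most two actions per state and an estimate whose unique evaluation policy violates (2).*

The upper bound follows directly from (1). The example shows that neither tie-breaking nor a small action set helps IPE.

### 4.2 What can an action-value estimate leave undetermined?

Knowing the action-values at a state exactly need not tell us how a policy randomizes there. All of our examples use this freedom.

Fix $\beta\in(0,\gamma)$ and a large $R>0$. Let $\bot$ be an absorbing state with one action and zero reward. A *dial* is a state $j$ with two actions, which have rewards $0$ and $R$ and both lead to $\bot$. Let $x_j$ be the probability that a policy gives to the second action. The action-values at the dial are the same for all policies, while $V^\pi(j)=Rx_j$. Our estimates will always be exact at the dials and at $\bot$.

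For $c_0\in\mathbb R$ and $c_j\ge0$, we say that an action *pays $c_0+\sum_jc_jx_j$ and continues at $s$* if it has reward $c_0$ and moves

- to each dial $j$ with probability $c_j/(\gamma R)$,
- to $s$ with probability $\beta/\gamma$, and
- to $\bot$ with the remaining probability.

This is a valid distribution when $\sum_jc_j\le(\gamma-\beta)R$, and we always take $R$ that large. Under any policy $\pi$, the action has value
$$c_0+\sum_jc_jx_j+\beta V^\pi(s).\tag{4}$$

## 5 IPE in Polynomial Time

To improve on IPE, we solve for the error $e=Q^\pi-Q$ together with the policy. The Bellman equation then contains the products $\pi(a|s)e(s,a)$. We replace them by variables $u(s,a)$, and write $v=e-u$.

For $d\ge0$, let $\Pi(Q,d)$ be the set of policies $\pi$ for which some $u,v\in\mathbb R^N$ satisfy
$$|u(s,a)|\le d\,\pi(a|s),\qquad|v(s,a)|\le d\,(1-\pi(a|s)),\qquad Q+u+v=\mathcal T^\pi Q+\gamma P\bar u,\tag{5}$$
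where $\bar u(s)=\sum_au(s,a)$. For fixed $Q$ and $d$, these constraints are linear in $(\pi,u,v)$.

> **Algorithm 1: Relaxed IPE**
>
> Input: an MDP, an estimate $Q$, and $\varepsilon\in(0,1]$.
> 1. Set $d\leftarrow\min_\pi\|\mathcal T^\pi Q-Q\|/(1+\gamma)$.
> 2. While $\Pi(Q,d)$ is empty, set $d\leftarrow(1+\varepsilon)d$.
> 3. Return the lexicographically smallest policy in $\Pi(Q,d)$.

**Theorem 1 (Relaxed IPE).** *Algorithm 1 returns a policy $\pi$ with*
$$\|Q^\pi-Q\|\le(1+\varepsilon)\rho_AD(Q),$$
*so its amplification is at most $\kappa_A+\varepsilon\rho_A$. On rational inputs, it runs in time polynomial in the input length and $1/\varepsilon$.*

No stronger relaxation, or any other efficient method, improves this constant.

**Theorem 2 (Limit for efficient rules).** *Fix a rational $\gamma\in(0,1)$, an integer $A\ge2$ and $C<\kappa_A$. Unless P = NP, no polynomial-time algorithm that receives the MDP and the estimate has amplification at most $C$ on all MDPs with at most $A$ actions per state. Approximating the number $D(Q)$ within any constant factor below $\rho_A$ is also NP-hard. Both statements hold with rewards in $\{0,1\}$.*

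Since $\kappa_A\to2/(1-\gamma)$ as $A\to\infty$, IPE is an optimal polynomial-time rule over all finite MDPs, assuming P ≠ NP. At $\gamma=0.99$, its constant is $200$. The thresholds are $101$ for two actions and $189$ for eighteen.

The proof uses a state with $A$ looping actions whose payments are set by dials and sum to one. A good policy puts the whole payment on one action and takes that action repeatedly. We arrange that an efficient rule must, at some such state, spread the payment almost evenly. It then collects only about $1/A$ per step, whichever action it takes.

## 6 IPE for Smooth Behavior

Continuity forces the same even spread. As the estimate moves through a simplex, a continuous rule has to pass between the different good policies, and somewhere it weights all of them equally.

**Theorem 3 (Limit for continuous rules).** *For every $\gamma\in(0,1)$, $A\ge2$ and $C<\kappa_A$, there is an MDP with at most $A$ actions per state that has the following property. For every value-continuous rule $\Phi$, some estimate $Q$ and policy $\sigma$ satisfy*
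$$\|Q-Q^\sigma\|=\tfrac12,\qquad\|Q^{\Phi(Q)}-Q^\sigma\|>\tfrac C2.$$

To match this bound, let $\Phi_0$ be the rule of Algorithm 1. Let $\xi\in[-1,1]^N$ have independent coordinates with density $k(z)=\frac{15}{16}(1-z^2)^2$. Averaging action probabilities state by state, define
$$\Phi(Q)=\mathbb E\big[\Phi_0\big(Q+\varepsilon D(Q)\xi\big)\big].\tag{6}$$
We make no running-time claim for this rule.

**Theorem 4 (Smoothed IPE).** *For every MDP with at most $A$ actions per state and every $\varepsilon\in(0,1]$, the rule (6) has amplification at most $\kappa_A+4\varepsilon\rho_A$. For all estimates $Q_0,Q_1$,*
$$\|Q^{\Phi(Q_0)}-Q^{\Phi(Q_1)}\|\le\frac{253\sqrt N}{\varepsilon(1-\gamma)^2}\,\|Q_0-Q_1\|.$$

This removes the Bellman error terms from the smoothness bound of Chan et al., but introduces a factor $\sqrt N$. That factor is necessary. Call a rule *consistent* if $Q^{\Phi(Q^\sigma)}=Q^\sigma$ for every $\sigma$. Every rule with finite amplification is consistent.

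**Proposition 2.** *Let $\gamma\in(0,1)$ and $N=2^{n+2}-3$ with $n\ge2$. There is an MDP with $N$ state-action pairs and at most two actions per state in which, for every consistent rule, the map $Q\mapsto Q^{\Phi(Q)}$ has Lipschitz constant at least $\sqrt{N/32}$.*

The two limits also apply to the multi-step version of IPE.

**Corollary 1 (Multi-step IPE).** *Fix a rational $\gamma\in(0,1)$, an integer $h\ge2$ and*
$$1\le c<\frac{1+\gamma+\dots+\gamma^{h-1}}{1+\gamma^h}.$$
*Consider rules that minimize $\|(\mathcal T^\pi)^hQ-Q\|$ over $\pi$ to within a factor $c$, on MDPs with at most two actions per state. No such rule runs in polynomial time unless P = NP. On some MDP, no such rule is value-continuous.*

## 7 Discussion and Conclusion

For MDPs with at most $A\ge2$ actions per state, the results are as follows.

| Rules | Infimum of worst-case amplification |
|---|---|
| Unrestricted | at most $2$ |
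| Polynomial-time (rational $\gamma$, P ≠ NP) | $2(1-\gamma/A)/(1-\gamma)$ |
| Value-continuous | $2(1-\gamma/A)/(1-\gamma)$ |
| IPE | $2/(1-\gamma)$ |

Either efficiency or continuity is enough to make the horizon factor unavoidable. Under either requirement, the constant of IPE is within a factor of two of the best possible.

Like Proposition 1 of Chan et al., our bounds range over all reference policies $\sigma$. They do not constrain a rule that only has to match the optimal policy, since a rule that knows the MDP could then ignore the estimate. Our examples also use small transition probabilities, and we do not determine the thresholds for deterministic MDPs or for other norms. The dependence of the optimal Lipschitz constant on $\gamma$ is left open.

## Broader Impact

This work is theoretical. It shows that smooth behavior and fidelity to learned values can conflict in the worst case, which matters when value estimates are used to predict how an agent will perform.

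## 8 Proofs

At a state $s$ with one action, we write $Q(s)$ for its action-value.

### Proof of Proposition 1

Let $\pi$ be an evaluation policy and let $\sigma$ attain $D(Q)$. By (1),
$$(1-\gamma)\|Q^\pi-Q\|\le\|\mathcal T^\pi Q-Q\|\le\|\mathcal T^\sigma Q-Q\|\le(1+\gamma)D(Q).$$
Now (3) gives the upper bound.

For the example, put $\mu=(1-\beta)/(1+\beta)$ and take $0<\eta<1-\mu$. Use $\bot$, one dial $x$, and three states with one action each:

- $y$ pays $1-\eta$ and continues at $y'$;
- $y'$ pays $-1+\eta x$ and continues at $y$;
- $z$ pays $-\mu+(1-\eta+\mu)x$ and continues at $z$.

Set $Q=0$ at these three states. Their Bellman errors equal their payments, and all other Bellman errors vanish. The payment at $z$ lies in $[-\mu,1-\eta]$, so $\|\mathcal T^\pi Q-Q\|=1-\eta x$. The unique evaluation policy therefore has $x=1$, and its value at $z$ is $(1-\eta)/(1-\beta)$.

Let $\sigma$ have $x=0$. By (4), its values at $(y,y',z)$ tend to $(1,-1,-1)/(1+\beta)$ as $\eta\to0$. Hence
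$$\frac{|Q^\pi(z)-Q^\sigma(z)|}{\|Q-Q^\sigma\|}\longrightarrow(1+\beta)\Big(\frac1{1-\beta}+\frac1{1+\beta}\Big)=\frac2{1-\beta}.$$
Take $\beta$ close to $\gamma$, and then $\eta$ small. ∎

### Proof of Theorem 1

**Lemma 1.** *The set $\Pi(Q,d)$ is compact and convex. Moreover:*

*(a) If $\|Q^\pi-Q\|\le d$, then $\pi\in\Pi(Q,d)$.*

*(b) If $\pi\in\Pi(Q,d)$, then $\|Q^\pi-Q\|\le\rho_Ad$.*

*(c) If $d'\ge d+\|Q'-Q\|$, then $\Pi(Q,d)\subseteq\Pi(Q',d')$.*

*Proof.* The set is a projection of a bounded polyhedron. Below, we abbreviate $\pi(a|s)$ by $\pi_a$, and similarly for other vectors.

(a) Put $e=Q^\pi-Q$, $u_a=\pi_ae_a$ and $v_a=(1-\pi_a)e_a$. The inequalities in (5) hold, and the equality is the Bellman equation for $Q^\pi$.

(b) Put $e=u+v$ and $W=Q+e$. By (5), $\|e\|\le d$ and
$$\mathcal T^\pi W-W=\gamma P(\pi e-\bar u).$$
At each state,
$$|\pi e-\bar u|=\Big|\sum_a\big(\pi_av_a-(1-\pi_a)u_a\big)\Big|\le2d\sum_a\pi_a(1-\pi_a)\le2d\Big(1-\frac1A\Big),$$
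because $\sum_a\pi_a^2\ge1/A$. By (1), $\|Q^\pi-W\|\le2\gamma d(1-1/A)/(1-\gamma)$. Adding $\|e\|\le d$ proves the claim.

(c) Put $\Delta=Q'-Q$, $u'_a=u_a-\pi_a\Delta_a$ and $v'_a=v_a-(1-\pi_a)\Delta_a$. Replacing $(Q,u,v)$ by $(Q',u',v')$ leaves both sides of the equality in (5) unchanged. The inequalities hold with $d'$. ∎

Let $b=\min_\pi\|\mathcal T^\pi Q-Q\|$. By (1),
$$\frac b{1+\gamma}\le D(Q)\le\frac b{1-\gamma}.$$
The algorithm starts with $d\le D(Q)$. By Lemma 1(a), it increases $d$ only when $d<D(Q)$. So it stops with $d\le(1+\varepsilon)D(Q)$, and
$$\Phi_0(Q)\in\Pi\big(Q,(1+\varepsilon)D(Q)\big).\tag{7}$$
Lemma 1(b) and (3) give the stated bounds.

The number of increases is at most $1+\log\frac{1+\gamma}{1-\gamma}\big/\log(1+\varepsilon)$. Each test is a linear program of polynomial size, and the last step takes $N$ more such programs. ∎

### Two components for Theorems 2 and 3

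Given $C<\kappa_A$, choose rational $\beta\in(0,\gamma)$ and $\delta\in(0,1)$ such that
$$G:=\frac{1-\beta/A-2\delta}{1-\beta}>\frac C2.$$
Note that $G<1/(1-\gamma)$. A tolerance $\tau>0$ will be chosen in each proof.

Let $g$ be a linear form in the dials with nonnegative coefficients. A *probe for the equation $g(x)=b$* is a one-action state that pays $g(x)/(\tau(1-\gamma))$ and continues at $\bot$. Its estimate is $b/(\tau(1-\gamma))$. The number $b$ affects only the estimate, not the MDP.

A *loop* is specified by dials $x_1,\dots,x_K$ and a map $f:[K]\to[A]$. It has a center $s$ with $A$ actions. Action $a$ pays $m_a=\sum_{i:f(i)=a}x_i$ and continues at $s$. It also has one-action states $o_1,\dots,o_K$, where $o_i$ pays $x_i$ and continues at $s$. Every action at $s,o_1,\dots,o_K$ has the estimate
$$q=\frac12+\frac\beta{1-\beta}.$$

**Lemma 2.** *Let $\pi$ be a policy with dial settings $x$.*

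*(a) At a probe, $Q^\pi$ equals the estimate if $g(x)=b$. It differs from the estimate by more than $G$ if $|g(x)-b|>\tau$.*

*(b) Suppose the dials of a loop form the unit vector $\mathbf e_i$ and $\pi$ takes action $f(i)$ at its center. Then all action-values at $s,o_1,\dots,o_K$ equal $q\pm\frac12$, and $Q^\pi(o_i)=q+\frac12$.*

*(c) Suppose $x_i\le\delta$ for all dials of a loop, and $m_a\le1/A+2\delta$ for all $a$. Then $Q^\pi(o_i)\le q+\frac12-G$ for every $i$.*

*Proof.* Part (a) follows from (4) and $G<1/(1-\gamma)$. For a loop, (4) gives
$$V^\pi(s)=\frac{\sum_a\pi(a|s)m_a}{1-\beta}.$$
In (b), this equals $1/(1-\beta)$, every payment is $0$ or $1$, and $o_i$ pays $1$. In (c),
$$Q^\pi(o_i)\le\delta+\frac{\beta(1/A+2\delta)}{1-\beta}\le\frac{\beta/A+2\delta}{1-\beta}=q+\frac12-G.\qquad∎$$

### Proof of Theorem 2

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998).

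> **Label Cover.** For every $\theta>0$, there is an integer $K$ for which the following is NP-hard. The input is a bipartite graph $(U,W,E)$ with maps $\phi_{uw}:[K]\to[K]$ on its edges. A labeling $\lambda:U\cup W\to[K]$ satisfies the edge $uw$ if $\phi_{uw}(\lambda(u))=\lambda(w)$. One must distinguish YES instances, where some labeling satisfies all edges, from NO instances, where every labeling satisfies at most a fraction $\theta$ of them.

**Construction.** Take $\theta=\delta/2$ and $\tau=\delta/8$. Create a dial $x_{v,i}$ for each vertex $v$ and label $i$. Add probes for
$$\sum_ix_{v,i}=1\qquad(v\in U\cup W),\tag{8}$$
$$\sum_{i:\phi_{uw}(i)=j}x_{u,i}+\sum_{i\ne j}x_{w,i}=1\qquad(uw\in E,\ j\in[K]).\tag{9}$$
For each $u\in U$ and *every* map $f:[K]\to[A]$, add a loop on the dials of $u$. Since $K$ and $A$ are constants, the construction takes polynomial time. All numbers in it, including $R$, can be taken to be rational constants.

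Call a policy *decodable* if it satisfies all of (8) and (9) to within $\tau$, and every $u\in U$ has a label $i$ with $x_{u,i}>\delta$. This property can be checked in polynomial time.

**A NO instance has no decodable policy.** Suppose one exists. For each $u\in U$, choose $\lambda(u)$ with $x_{u,\lambda(u)}>\delta$. For each $w\in W$, draw $\lambda(w)$ with probabilities proportional to $x_{w,\cdot}$. Fix an edge $uw$ and put $j=\phi_{uw}(\lambda(u))$. Subtracting (9) from (8) at $w$ gives
$$x_{w,j}\ge\sum_{i:\phi_{uw}(i)=j}x_{u,i}-2\tau\ge\frac{3\delta}4.$$
The edge is thus satisfied with probability at least $(3\delta/4)/(1+\tau)\ge2\delta/3>\theta$. Some labeling then satisfies more than a fraction $\theta$ of the edges, a contradiction.

**Every other policy has a large error.** Let $\pi$ be a policy that is not decodable. We claim that either

- (i) at some probe, $Q^\pi$ differs from the estimate by more than $G$; or
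- (ii) in some loop, $Q^\pi(o_i)\le q+\frac12-G$ for every $i$.

If an equation is missed by more than $\tau$, Lemma 2(a) gives (i). Otherwise some $u\in U$ has $x_{u,i}\le\delta$ for all $i$, and $\sum_ix_{u,i}\le1+\tau$. Place its labels one at a time into $A$ groups, always choosing a group of least current weight. Just before its last insertion, a group weighs at most $(1+\tau)/A$. Each final weight is therefore at most
$$\frac{1+\tau}A+\delta\le\frac1A+2\delta.$$
This grouping is one of the maps $f$, and Lemma 2(c) gives (ii).

**Conclusion.** In a YES instance, let $\lambda$ satisfy all edges. Let $\sigma$ set $x_{v,\cdot}=\mathbf e_{\lambda(v)}$ and take action $f(\lambda(u))$ in the loop for $(u,f)$. It satisfies (8) and (9) exactly, so $\|Q-Q^\sigma\|=\frac12$ by Lemma 2. Its values equal the estimate at every probe, and equal $q+\frac12$ at some $o_i$ in every loop. Either (i) or (ii) therefore implies
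$$\|Q^\pi-Q^\sigma\|\ge G>C\,\|Q-Q^\sigma\|.$$
An algorithm with amplification at most $C$ must return a decodable policy on YES instances, and cannot do so on NO instances. It thus decides Label Cover.

Also, $D(Q)\le\frac12$ in a YES instance, while (i) and (ii) give $D(Q)\ge G-\frac12$ in a NO instance. The ratio $2G-1$ exceeds $C-1$, which can be any number below $\rho_A$.

Finally, all rewards are $0$ or $R$. Dividing the rewards and the estimate by $R$ changes none of these ratios. ∎

### Proof of Theorem 3

Let $\Delta_K$ be the probability simplex in $\mathbb R^K$. We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929).

> **KKM lemma.** Let $F_1,\dots,F_K\subseteq\Delta_K$ be closed. Suppose each $t\in\Delta_K$ lies in some $F_j$ with $t_j>0$. Then the sets have a common point.

Choose a multiple $K$ of $A$ with $K\ge2/\delta$, and put $\tau=1/(2K)$. Create dials $x_1,\dots,x_K,z_1,\dots,z_K$. Add one loop on $x_1,\dots,x_K$, with a map $f$ that takes each value $K/A$ times. For $t\in\Delta_K$, use probes for
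$$\sum_jx_j=1,\qquad x_j+Kz_j=Kt_j\quad(j\in[K]).$$
This defines a single MDP and estimates $Q_t$ that are affine in $t$.

For each $t$, choose $i$ with $t_i\ge1/K$. Let $\sigma_t$ set $x=\mathbf e_i$ and $z=t-\mathbf e_i/K\in[0,1]^K$, and take action $f(i)$ at the center. It satisfies every probe, so $\|Q_t-Q^{\sigma_t}\|=\frac12$ by Lemma 2.

Suppose a value-continuous rule has $\|Q^{\Phi(Q_t)}-Q^{\sigma_t}\|\le C/2<G$ for all $t$. Let $x(t)$ be its setting of the first $K$ dials. The value of the first probe determines $\sum_jx_j$, and the difference between the values at $o_j$ and $o_1$ is $x_j-x_1$. Hence $x(t)$ is a linear function of $Q^{\Phi(Q_t)}$, and is continuous. By Lemma 2(a),
$$\Big|\sum_jx_j(t)-1\Big|\le\tau,\qquad x_j(t)\le Kt_j+\tau.$$

Let $F_j$ be the closed set of $t$ for which $x_j(t)$ is a largest coordinate of $x(t)$. A largest coordinate is at least $(1-\tau)/K>\tau$, so $t\in F_j$ implies $t_j>0$. The KKM lemma gives a point $t$ at which all coordinates of $x(t)$ are equal. There,
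$$x_j(t)\le\frac{1+\tau}K\le\delta,\qquad m_a\le\frac{1+\tau}A\le\frac1A+2\delta.$$
For the index $i$ used by $\sigma_t$, Lemma 2(b) and (c) give $Q^{\sigma_t}(o_i)-Q^{\Phi(Q_t)}(o_i)\ge G$. This is a contradiction. ∎

### Proof of Theorem 4

Algorithm 1 solves a bounded number of linear programs. Thus $\Phi_0$ is semialgebraic, hence measurable, and (6) is well defined.

**Accuracy.** Write $D=D(Q)$, and let $\|Y-Q\|\le\varepsilon D$. Then $D(Y)\le(1+\varepsilon)D$. Since $(1+\varepsilon)^2+\varepsilon\le1+4\varepsilon$, (7) and Lemma 1(c) give
$$\Phi_0(Y)\in\Pi\big(Q,(1+4\varepsilon)D\big).$$
This set is compact and convex, so it also contains $\Phi(Q)$. Lemma 1(b) and (3) prove the amplification bound. Since $\rho_A\le2/(1-\gamma)$, we also have
$$\|Q^{\Phi_0(Y)}-Q\|\le\frac{10D}{1-\gamma},\qquad\|Q^{\Phi(Q)}-Q\|\le\frac{10D}{1-\gamma}.\tag{10}$$

**Smoothness.** Put $\Delta=Q_1-Q_0$ and $Q_t=Q_0+t\Delta$. Suppose first that $D(Q_t)=0$ for some $t\in[0,1]$. Then $D(Q_0)+D(Q_1)\le\|\Delta\|$, and (10) gives
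$$\|Q^{\Phi(Q_0)}-Q^{\Phi(Q_1)}\|\le\frac{11\|\Delta\|}{1-\gamma},$$
which suffices.

Otherwise $w_t=\varepsilon D(Q_t)$ is positive and $\|\Delta\|$-Lipschitz on $[0,1]$. Let $g_t$ be the density of $Q_t+w_t\xi$, and put
$$\pi_t=\int\Phi_0(Y)g_t(Y)\,dY,\qquad W_t=Q^{\pi_t}.$$
Extended by zero, $k$ is continuously differentiable, and $k'$ vanishes wherever $k$ does. So the integral is a continuously differentiable function of $(Q_t,w_t)$, and $W_t$ is Lipschitz in $t$. It suffices to bound $\dot W_t$ where $w_t$ is differentiable. We drop the subscript $t$.

At $Y=Q+w\xi$, we have $\dot g=g\sum_iZ_i$, where
$$Z_i=-\frac1w\Big[(\Delta_i+\dot w\,\xi_i)\frac{k'(\xi_i)}{k(\xi_i)}+\dot w\Big].$$
Direct integration gives $\int k'=0$, $\int zk'(z)\,dz=-1$ and $\int(k')^2/k=10$. The $Z_i$ are therefore independent, with mean zero and variance at most $40\|\Delta\|^2/w^2$. By Cauchy–Schwarz,
$$\int|\dot g|\le\frac{\sqrt{40N}\,\|\Delta\|}{\varepsilon D}.\tag{11}$$

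Differentiate $W=r+\gamma P\pi W$ and use $\int\dot g=0$:
$$(I-\gamma P\pi)\dot W=\gamma P\dot\pi W=\int\big(\mathcal T^{\Phi_0(Y)}W-W\big)\,\dot g(Y)\,dY.$$
On the support of $g$, (1) and (10) give
$$\|\mathcal T^{\Phi_0(Y)}W-W\|\le2\|Q^{\Phi_0(Y)}-W\|\le\frac{40D}{1-\gamma}.$$
The inverse of $I-\gamma P\pi$ has norm at most $1/(1-\gamma)$. Combining this with (11),
$$\|\dot W\|\le\frac{40\sqrt{40N}}{\varepsilon(1-\gamma)^2}\|\Delta\|.$$
Integrate over $t$ and use $40\sqrt{40}<253$. ∎

### Proof of Proposition 2

Let $m=2^n-1$, and index coordinates by the nonzero vectors of $\mathbb F_2^n$. Let $S_{ij}\in\{0,1\}$ be the inner product of $i$ and $j$ modulo $2$, and let $J$ be the all-ones matrix. Counting solutions of one or two linear equations gives
$$SJ=2^{n-1}J,\qquad S^2=2^{n-2}(I+J).$$
Hence $S^{-1}=2^{1-n}(2S-J)$. Put $\theta=\sqrt{2/(m+1)}$ and $H=\theta S$. All entries of $H$ and $H^{-1}$ have absolute value at most $\theta$.

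Use $m$ dials and $2m$ one-action states. These states pay the coordinates of $(x,Hx)$ and continue at $\bot$. There are $4m+1=N$ state-action pairs.

Suppose a consistent rule has finite Lipschitz constant $L$. For $y\in\mathbb R^{2m}$, let $X(y)$ be the dial setting it returns when the estimate equals $y$ at those $2m$ states. The resulting values there are $(X(y),HX(y))$, so both $X$ and $HX$ are $L$-Lipschitz. Consistency gives $X(x,Hx)=x$ for $x\in[0,1]^m$.

Convolve $X$ with a smooth probability density supported in a ball of radius $\eta$. The result $X_\eta$ is within $L\eta$ of $X$, and both $X_\eta$ and $HX_\eta$ remain $L$-Lipschitz. Split the Jacobian of $X_\eta$ into square blocks $(J_1,J_2)$. Every absolute row sum of $HJ_1$ and of $J_2$ is at most $L$. For $Y(x)=X_\eta(x,Hx)$, it follows that
$$\operatorname{div}Y=\operatorname{tr}\big(H^{-1}\cdot HJ_1\big)+\operatorname{tr}(J_2H)\le2\theta mL.$$

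On the other hand, $\|Y(x)-x\|\le L\eta$ on the cube. Integrating each $\partial Y_i/\partial x_i$ along its own coordinate gives
$$\int_{[0,1]^m}\operatorname{div}Y\ge m(1-2L\eta).$$
Letting $\eta\to0$ yields $L\ge1/(2\theta)=\sqrt{(m+1)/8}\ge\sqrt{N/32}$. ∎

### Proof of Corollary 1

The operator $(\mathcal T^\pi)^h$ is a $\gamma^h$-contraction with fixed point $Q^\pi$, so it satisfies (1) with $\gamma^h$ in place of $\gamma$. As in Proposition 1, a minimizer to within a factor $c$ has
$$\|Q^\pi-Q\|\le c\,\frac{1+\gamma^h}{1-\gamma^h}\,D(Q).$$
By the assumption on $c$, this coefficient is less than $1/(1-\gamma)=\rho_2$. By (3), the rule has amplification at most a constant below $\kappa_2$. Theorems 2 and 3, with $A=2$, give the two conclusions. ∎
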